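# PARAMETRIC SENSITIVITY ANALYSIS IN OPTIMAL CONTROL OF A REACTION-DIFFUSION SYSTEM: THE FAST REACTION LIMIT AT REGULAR FRONTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study control-constrained optimal control of the reaction $C_1+C_2\to C_3$ in a rectangle as the rate constant $k$ tends to infinity. In the limit, a free boundary separates the reactants. We assume that this front is regular, either at the terminal time only (for equal diffusion coefficients) or at all times (for arbitrary diffusion coefficients and a steady initial state). We prove that the reduced objective then converges locally together with its first and second derivatives. The limit Hessian contains two integrals over the front. Under a second order sufficient condition for the limit problem, local optimal controls are Lipschitz continuous and directionally differentiable in the weights, targets and initial data, with constants and neighborhoods independent of large $k$. If strict complementarity also holds, the parametric sensitivities converge to those of the free boundary problem.

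**Key words.** optimal control, reaction-diffusion equations, fast reaction limit, free boundary, parametric sensitivity, second order conditions

**AMS subject classifications.** 35B25, 35K57, 35R35, 49K40, 90C31

## 1. Introduction

Sensitivity derivatives predict how an optimal control responds to a change of data. For stiff systems, one needs to know whether this prediction deteriorates as the stiffness grows.

We consider the model problem of Griesse [12]. Let $\Omega\subset\mathbb R^2$ be a rectangle and $Q=\Omega\times(0,T)$. The concentrations satisfy
$$\partial_ty_1=D_1\Delta y_1-ky_1y_2,\qquad \partial_ty_2=D_2\Delta y_2-ky_1y_2+u\quad\text{on }Q,\tag{1.1}$$
with homogeneous Neumann conditions and initial values $y_{10},y_{20}$. Two different rate constants are reduced to this form by scaling $y_1$. The problem is to minimize
$$J_k(u,p)=\sum_{i=1}^2\frac{\alpha_i}2\|y_i(T)-y_{iT}\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|^2_{L^2(Q)}\tag{1.2}$$
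over $U_{\rm ad}=\{u_a\le u\le u_b\}$. The parameter $p$ collects the weights, targets and initial data.

For fixed $k$, it is shown in [12] that a coercivity condition yields Lipschitz continuous and directionally differentiable solutions. The constants depend on the coefficients $ky_i$ of the linearized equation. The result therefore gives no uniform information for diffusion-limited reactions such as neutralization, where $k$ is very large.

As $k\to\infty$, the reactants segregate [5, 10]. With $\theta^\pm=\max(\pm\theta,0)$, the limit is $y_1=\theta^-/D_1$, $y_2=\theta^+/D_2$, where
$$\partial_t(c(\theta)\theta)=\Delta\theta+u,\qquad c(\theta)=\begin{cases}1/D_1,&\theta<0,\\ 1/D_2,&\theta\ge0.\end{cases}\tag{1.3}$$
This defines $J_\infty$. The reaction takes place on the front $\Gamma(t)=\{\theta(\cdot,t)=0\}$. We ask:

(Q1) What becomes of the second order condition in the limit?

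(Q2) Can the Lipschitz constant, the range of perturbations and the radius of local optimality be chosen independently of $k$?

(Q3) Do the sensitivities converge, so that those of the limit problem serve for all large $k$?

We answer these questions in two settings. If $D_1=D_2$, the nominal front must be regular at time $T$, and it may have any singularities earlier. For arbitrary $D_1,D_2>0$, it must be regular on $[0,T]$, and the process starts from a steady state. In both settings $J_k\to J_\infty$ in $C^2$ near the nominal point, and
$$\begin{aligned}J_\infty''[v,v]={}&\gamma\|v\|^2+\frac{\alpha_1}{D_1^2}\int_{\{\theta(T)<0\}}\zeta(T)^2+\frac{\alpha_2}{D_2^2}\int_{\{\theta(T)>0\}}\zeta(T)^2\\&-\int_{\Gamma(T)}\frac{\alpha_1y_{1T}+\alpha_2y_{2T}}{\sqrt{D_1D_2}}\,\frac{\zeta^2}{|\nabla\theta|}+\Big(\frac1{D_2}-\frac1{D_1}\Big)\int_0^T\!\!\int_{\Gamma(t)}\frac{\varphi_t\,\zeta^2}{|\nabla\theta|}.\end{aligned}\tag{1.4}$$
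Here $\zeta$ is the variation of $\theta$ in the direction $v$, and $\varphi$ is the limit adjoint state. This answers (Q1). A second order sufficient condition for (1.4) gives a positive answer to (Q2). With strict complementarity, it also gives a positive answer to (Q3).

Section 2 states the assumptions. Section 3 proves that the linearized system with frozen coefficients generates an analytic semigroup whose bounds do not depend on the reaction rates. From this we deduce uniform regularity of the front. Section 4 treats the linearized and adjoint equations. The main results are Theorem 5.1, on the convergence of Hessians, and Theorem 6.1, on optimal controls.

The limit (1.3) goes back to Evans [10], and Tonegawa [19] studied its interface. The reaction layer of width $k^{-1/3}$ was described by Gálfi and Rácz [11] and analyzed in one dimension in [17]. Second order conditions for reaction-diffusion systems with fixed coefficients are developed in [6]. For free boundary problems, optimality systems for smooth Stefan fronts appear in [2, 13], and first order sensitivity results for parabolic obstacle problems in [7]. Serfaty and Serra [18] give a second order expansion for the elliptic obstacle problem with a regular free boundary. Curvature terms caused by nonsmoothness occur in the second order conditions of [8, 9]. First order conditions have been passed to a sharp interface limit in [3]. We know of no earlier result that passes Hessians or sensitivities of optimal controls to the limit (1.3).

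We write $\lesssim$ and $O(\cdot)$ for bounds that are uniform in large $k$, in time, and in the controls and parameters considered. The letter $a$ denotes a positive exponent that may decrease from line to line, and $c_0$ denotes a small positive constant. The norm of $L^r(\Omega)$ is $\|\cdot\|_r$.

## 2. The Optimal Control Problem

**ASSUMPTION 2.1.** *The coefficients $D_1,D_2>0$ and the bounds $0\le u_a<u_b$ in $L^\infty(Q)$ are fixed. Moreover $\alpha_i\ge0$, $\gamma>0$, the targets $y_{iT}$ are Lipschitz, and one of the following holds.*

(E) *$D_1=D_2$, and $y_{10},y_{20}\ge0$ are Lipschitz. We put $p=(\alpha_1,\alpha_2,\gamma,y_{1T},y_{2T},y_{10},y_{20})$ and $\theta_0=D_1(y_{20}-y_{10})$.*

(U) *$D_1,D_2$ are arbitrary. A function $0\le f_1\in L^\infty(\Omega)$ is fixed, and $0\not\equiv\theta_0\in W^{2,\infty}(\Omega)$ satisfies $\partial_n\theta_0=0$ and $f_2:=f_1-\Delta\theta_0\ge0$. The initial state is the nonnegative steady state*
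$$-D_i\Delta y_{i0}+ky_{10}y_{20}=f_i,\qquad D_2y_{20}-D_1y_{10}=\theta_0 .$$
*We put $p=(\alpha_1,\alpha_2,\gamma,y_{1T},y_{2T},\theta_0)$.*

Parameters carry the norms of the spaces named. The admissible parameters in a small ball form a convex set. By even reflection we regard all functions as periodic on $\mathbb R^2$. Put
$$\kappa=\frac k{D_1D_2},\qquad \varepsilon=\kappa^{-1/3},\qquad \theta=D_2y_2-D_1y_1,\qquad P=D_1y_1+D_2y_2 .$$

In case (U), $Y=D_1y_{10}$ solves $-\Delta Y+\kappa Y(\theta_0+Y)=f_1$. Both $0$ and $-\theta_0$ are subsolutions, and a large constant is a supersolution. The solution $Y\ge\theta_0^-$ is unique and depends smoothly on $\theta_0$, because the equations for differences and derivatives have potentials at least $\kappa|\theta_0|$.

In this case we set $y(t)=y(0)$ for $t<0$. Then $y$ solves the reaction-diffusion system for all $t\le T$ with bounded feeds $(u_1,u_2)$, equal to $(f_1,f_2)$ for $t<0$ and to $(0,u)$ for $t>0$. In both cases $y$ is nonnegative and bounded uniformly in $k\ge1$, and
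$$\partial_t(y_2-y_1)=\Delta\theta+u_2-u_1.\tag{2.1}$$

For $k=\infty$, $\theta$ is the weak solution of (1.3) with initial value $\theta_0$. Solutions of (1.3) and of its linearization are unique. Indeed, if $z\in L^2(Q)$ solves $z_t=\Delta(bz)$ with bounded $b\ge0$ and $z(0)=0$, then the $H^{-1}$ norm of $z$ does not increase.

**ASSUMPTION 2.2 (Regular front).** *Fix $\bar u\in U_{\rm ad}$ and $p_0$, and let $\bar\theta$ be the corresponding solution of (1.3). In case* (E), *$\nabla\bar\theta\neq0$ wherever $\bar\theta=0$ in $\overline\Omega\times\{T\}$. In case* (U), *$\bar\theta$ and $\nabla\bar\theta$ are continuous on $\overline Q$, $\bar\theta$ is uniformly Hölder continuous in $t$ with an exponent greater than $1/2$, and $\nabla\bar\theta\ne0$ wherever $\bar\theta=0$ in $\overline Q$.*

Let $F_k=J_k-\frac\gamma2\|u\|^2$. For finite $k$ this is a smooth function of $(u,p)$, by the implicit function theorem in $H^{2,1}(Q)$ as in [12]. For a direction $e=(v,\pi)$, let $Z=(Z_1,Z_2)$ be the derivative of $(-y_1,y_2)$, and put $\zeta=D_1Z_1+D_2Z_2$. The linearized and adjoint equations are
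$$Z_t=A(t)^*Z+(0,v),\qquad -\varphi_t=A(t)\varphi,\tag{2.2}$$
with $\varphi_1(T)=-\alpha_1(y_1(T)-y_{1T})$, $\varphi_2(T)=\alpha_2(y_2(T)-y_{2T})$ and
$$\begin{aligned}A\varphi&=\big(D_1\Delta\varphi_1+ky_2(\varphi_2-\varphi_1),\ D_2\Delta\varphi_2+ky_1(\varphi_1-\varphi_2)\big),\\ A^*Z&=(D_1\Delta Z_1,D_2\Delta Z_2)-k(y_2Z_1-y_1Z_2)(1,-1).\end{aligned}\tag{2.3}$$
Both systems preserve positivity. The adjoint flow contracts $\max_i\|\varphi_i\|_\infty$, and the linearized flow contracts $\sum_i\|Z_i\|_1$. Moreover $\nabla_uF_k=\varphi_2$.

We write $A_b$ when a pair $b=(b_1,b_2)\ge0$ replaces $y$. The following identities hold for every such pair, with $P$ changed accordingly:
$$(A^*Z)_1+(A^*Z)_2=\Delta\zeta,\qquad (A^*Z)_i=(\Delta-\kappa P)(D_iZ_i)+\kappa D_iy_i\zeta,\tag{2.4}$$
$$A^*\Big(\frac\psi{D_1},-\frac\psi{D_2}\Big)=\big((\Delta-\kappa P)\psi\big)(1,-1),\qquad\frac{(A\varphi)_2}{D_2}-\frac{(A\varphi)_1}{D_1}=(\Delta-\kappa P)(\varphi_2-\varphi_1).\tag{2.5}$$

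**LEMMA 2.3 (The second derivative).** *Let $T_0=0$ in case* (U) *and $T_0\in(0,T)$ in case* (E), *and suppose that $P>0$ for $t\ge T_0$. Define*
$$q=\frac{\varphi_1}{D_1}-\frac{\varphi_2}{D_2},\qquad(\kappa P-\Delta)\mu=2kZ_1Z_2\quad\text{at each time }t\ge T_0.$$
*Then*
$$F_k''[e,e]=H_T+H_0-\int_{T_0}^T\!\!\int_\Omega\mu\,q_t .\tag{2.6}$$
*Here $H_T$ is the second derivative of the terminal cost as a function of $(y(T),p)$, evaluated on the first variations. It equals $\sum\alpha_i\|Z_i(T)\|_2^2$ if $\pi=0$. Further,*
$$H_0=-\int_\Omega\mu(0)q(0)\ \text{ in case (U)},\qquad H_0=\int_0^{T_0}\!\!\int_\Omega2kZ_1Z_2(\varphi_2-\varphi_1)\ \text{ in case (E)}.$$

*Proof.* The second derivative $E$ of $(-y_1,y_2)$ solves $E_t=A^*E-2kZ_1Z_2(1,-1)$, and $F_k''[e,e]=H_T+\int\varphi(T)\cdot E(T)$. By (2.5), the source equals $A^*(\mu/D_1,-\mu/D_2)$ for $t\ge T_0$. Hence $\frac d{dt}\int\varphi\cdot E=-\int\mu q_t$ there. In case (E), $E(0)=0$. In case (U), differentiating the steady equation twice gives $E(0)=-(\mu(0)/D_1,-\mu(0)/D_2)$. ∎

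## 3. Rate-Independent Estimates and Regularity of the Front

Let $D^*=\max D_i$ and $G_\tau=(1-\tau D^*\Delta)^{-1}$.

**THEOREM 3.1 (Rate-independent analyticity).** *Let $b_1,b_2\ge0$ be continuous periodic functions of $x$, and let $\mathcal A$ be $A_b$ or $A_b^*$. For $\tau>0$, integers $j\ge0$ and $1\le r\le\infty$,*
$$|(1-\tau\mathcal A)^{-1}f|\le C\,G_\tau|f|,\qquad\|(\tau\mathcal A)^je^{\tau\mathcal A}\|_{L^r\to L^r}\le C,\tag{3.1}$$
*where $C$ depends only on $D_1$, $D_2$ and $j$.*

*Proof.* If $f\ge0$, then $Z=(1-\tau A_b^*)^{-1}f\ge0$. Adding the two equations, as in the duality method [16], gives $\zeta/D^*-\tau\Delta\zeta\le f_1+f_2$. This proves the first estimate for $A_b^*$. Transposition gives it for $A_b$.

Next let $(\mathrm i\omega-A_b)\varphi=f$ with real $\omega\ne0$ and continuous $f$. After rescaling $\mathbb R^2$ we may assume $|\omega|=1$. Write $|\varphi|=\max_i|\varphi_i|$. We claim that
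$$|\varphi|(x_0)\le(1-c_0)\sup_{B_2(x_0)}|\varphi|+\sup_{B_2(x_0)}|f|.\tag{3.2}$$
Normalize the first supremum to one and call the second one $m$. Put
$$g_i(x,t)=1-\operatorname{Re}\big(e^{\mathrm i\omega t}\varphi_i(x)\big),\qquad g=\min(g_1,g_2)\ge0 .$$
Where $g=g_i$, the coupling term in the $i$th equation is nonnegative, so $\partial_tg_i-D_i\Delta g_i\ge-m$ there. Thus $g_t-\min(D_1\Delta g,D_2\Delta g)\ge-m$ in the viscosity sense.

The weak Harnack inequality [14, 20] bounds an $L^s$ quasi-norm of such a function, for some $s>0$, on an interior cylinder by $C(g(X)+m)$. Here $X$ is any interior point at a later time, and the constants depend only on ellipticity and geometry. Since $g$ is $2\pi$-periodic in time and $\min_tg(x_0,t)=1-|\varphi|(x_0)$, we obtain
$$\|g\|_{L^s(B_1(x_0)\times(0,2\pi))}\le C\big(1-|\varphi|(x_0)+m\big).$$
For each $x$, however, $g(x,t)\ge1-\cos(\pi/4)$ during at least half of a period. This proves (3.2).

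Iteration of (3.2) gives $|\varphi|(x)\le C\sup_{x'}e^{-c_0|x-x'|}|f(x')|$. By the Fredholm alternative, $R=(\mathrm i\omega-A_b)^{-1}$ exists. With $R_1=(1-A_b)^{-1}$,
$$R=R_1+(1-\mathrm i\omega)R_1^2+(1-\mathrm i\omega)^2RR_1^2 .$$
By the first part, $R_1^2$ is dominated by convolution with a bounded, exponentially decaying kernel. So $R$ is dominated by convolution with a fixed integrable kernel.

Undoing the scaling gives $\|(\mathrm i\omega-\mathcal A)^{-1}\|\le C/|\omega|$ on every $L^r$. Positivity and the first part give the bound $C/\operatorname{Re}\lambda$ in the right half-plane. A Neumann series now gives the bound $C/|\lambda|$ in a fixed sector of half-angle greater than $\pi/2$. The second estimate in (3.1) follows [15]. ∎

Factoring resolvents out of the semigroup, we obtain for $\tau\lesssim1$
$$\|\tau\mathcal Ae^{\tau\mathcal A}f\|_\infty\lesssim\|G_\tau|f|\|_\infty,\qquad\|e^{\tau\mathcal A}f\|_\infty\lesssim\tau^{-1}\|f\|_1,\qquad|e^{\tau\mathcal A}f|\le G_\tau\tilde f,\tag{3.3}$$
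for some $\tilde f\ge0$ with $\|\tilde f\|_2\lesssim\|f\|_2$.

Call a weight $w>0$ *moderate* if, for fixed $C$ and $N$,
$$w(x',t')\le C\,w(x,t)\Big(1+\frac{|x-x'|+|t-t'|^{1/2}}\varepsilon\Big)^N.$$
Sums, products, powers and minima of moderate weights are moderate.

**LEMMA 3.2 (Locality).** *Let $D>0$ be fixed, let $V\gtrsim\varepsilon^{-2}$ be bounded, and let $w$ be moderate. If $\psi$ is bounded and $|\psi_t-D\Delta\psi+V\psi|\le Vw$ on $[s,t]$, then*
$$|\psi(t)|\lesssim w(t)+e^{-c_0(t-s)/\varepsilon^2}\|\psi(s)\|_\infty .$$
*In particular, $|\psi|\lesssim w$ if $s=-\infty$ or if the problem is stationary.*

*Proof.* By the Feynman–Kac formula, the source contributes at most the expectation of $w$ at the point where the backward Brownian path is killed at rate $V$. The killing time is at most $C\varepsilon^2$ times an independent standard exponential variable. Hence the parabolic distance travelled, divided by $\varepsilon$, has bounded moments of all orders. The second term accounts for the paths that survive. ∎

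We now describe the reaction layer. The equation $\phi''=\phi(s+\phi)$ has the subsolution $s^-$ and the supersolution $(\sqrt{s^2+4}-s)/2$. By the maximum principle, it has exactly one solution between them. This solution is positive and convex, and $\phi(-s)=s+\phi(s)$. Since $\phi''\ge s\phi$, it decays exponentially at $+\infty$, together with all its derivatives. Put
$$\Phi(\theta,\ell)=\ell\,\phi(\theta/\ell),\qquad M=-\Phi_\theta\in(0,1),\qquad\nu=\Phi_{\theta\theta}.$$
Differentiation gives
$$\ell^3\Phi_{\theta\theta}=\Phi(\theta+\Phi),\quad\ell^3M_{\theta\theta}=(\theta+2\Phi)M-\Phi,\quad\ell^3\nu_{\theta\theta}=(\theta+2\Phi)\nu-2M(1-M).\tag{3.4}$$

Suppose that on a time interval $I$, for some $\sigma\in(0,1)$ and $\Lambda>0$,
$$\|\theta\|_{C^{1+\sigma,(1+\sigma)/2}}\lesssim1,\qquad|\theta|+|\nabla\theta|\ge1/\Lambda.\tag{3.5}$$
We evaluate $\Phi,M,\nu$ at $\theta(x,t)$ and $\ell=\varepsilon g^{2/3}$, where $g=\max(|\nabla\theta|,1/(2\Lambda))$. The weights
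$$d=\varepsilon+|\theta|,\qquad d_1=\varepsilon+\theta^-,\qquad d_2=\varepsilon+\theta^+$$
are moderate, and $d_1d_2=\varepsilon d$. At each time, the strip $\{|\theta|<\delta\}$ meets a disc of radius $r\lesssim1$ in a set of area $O(\delta r)$. Therefore, for $\tau\lesssim1$,
$$\|G_\tau\mathbf 1_{\{|\theta|<\delta\}}\|_\infty\lesssim\frac\delta{\sqrt\tau},\qquad\|G_\tau\min(1,\delta/d)\|_\infty\lesssim\frac\delta{\sqrt\tau}\log\Big(2+\frac1\delta\Big).\tag{3.6}$$

Let $\tilde\theta,\tilde\ell$ be mollifications at the parabolic scale $\varepsilon$, with a kernel that is even in space and uses only earlier times. A tilde on $\Phi,M,\nu$ means evaluation at $(\tilde\theta,\tilde\ell)$.

**LEMMA 3.3 (The reaction layer).** *Let (3.5) hold on $I=(-\infty,t_*]$. For large $k$,*
$$D_1y_1=\Phi+O(\varepsilon^{1+\sigma}),\qquad d\lesssim P\lesssim d,\qquad y_i\lesssim d_i^2/d,\qquad y_1y_2\lesssim\varepsilon^2,\tag{3.7}$$
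$$\begin{aligned}(\kappa P-\Delta)\tilde M&=\kappa D_1y_1+O(\kappa d\,\varepsilon^\sigma),\\(\kappa P-\Delta)\tilde\nu&=2\kappa M(1-M)+O(\kappa\varepsilon^\sigma e^{-c_0|\theta|/\varepsilon}).\end{aligned}\tag{3.8}$$
*If $I$ is bounded, the same holds at any fixed positive distance from its left endpoint.*

*Proof.* By (3.5), the quantities $\tilde\theta-\theta$ and $\tilde\ell-\ell$ are $O(\varepsilon^{1+\sigma})$. The quantities $\nabla(\tilde\theta-\theta)$ and $\nabla\tilde\ell$ are $O(\varepsilon^\sigma)$. The time derivatives and second spatial derivatives of $\tilde\theta,\tilde\ell$ are $O(\varepsilon^{\sigma-1})$.

Where $|\theta|\le1/(2\Lambda)$ we have $|\nabla\theta|^2=\kappa\ell^3$. Elsewhere, all derivatives of $\Phi$ of order at least two are exponentially small. The chain rule and (3.4) give
$$D_1^{-1}\tilde\Phi_t-\Delta\tilde\Phi+\kappa\tilde\Phi(\theta+\tilde\Phi)=O(\kappa d\,\varepsilon^{1+\sigma}).$$
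The function $Y=D_1y_1$ satisfies the same equation with right hand side $u_1=O(1)$. Since $\theta+Y\ge\theta^+$, the equation for $Y-\tilde\Phi$ has the potential $\kappa(\theta+Y+\tilde\Phi)\gtrsim\kappa d$. Lemma 3.2 proves the first statement in (3.7). The second statement and the bounds $y_i\lesssim d_i$ follow from it.

The state equations can also be written as
$$(D_i^{-1}\partial_t-\Delta+\kappa P)(D_iy_i)=\kappa(D_iy_i)^2+u_i .$$
Lemma 3.2 now gives $y_i\lesssim d_i^2/d$, and hence $y_1y_2\lesssim\varepsilon^2$. Finally, (3.8) follows from the same chain rule computation, the last two identities in (3.4), and $P=\theta+2\Phi+O(\varepsilon^{1+\sigma})$. On a bounded interval, the initial terms in Lemma 3.2 are exponentially small. ∎

Fix $\vartheta\in(1/2,3/5]$, in case (U) smaller than the exponent in Assumption 2.2. Put $\beta=(\vartheta-1/2)/2$. The uniform regularity that we need is
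$$\|y(t)-y(s)\|_\infty\le\Lambda|t-s|^\vartheta,\qquad|\theta|+|\nabla\theta|\ge1/\Lambda.\tag{R}$$
On $(-\infty,t_*]$, condition (R) implies (3.5) with $\sigma=2\vartheta-1$. Indeed, the average of $\theta$ over $[t-\tau,t]$ differs from $\theta(t)$ by $O(\tau^\vartheta)$, and by (2.1) its Laplacian is $O(\tau^{\vartheta-1})$. This characterizes boundedness in $C^{2\vartheta}$, by real interpolation [15].

The next lemma freezes the coefficients in time. The method is that of Acquistapace and Terreni [1]. The corrector supplied by (2.5) makes it uniform in $k$.

**LEMMA 3.4 (Freezing).** *Suppose that (3.5) holds. Let $b\ge0$ be continuous, with $\|b(s)-b(t)\|_\infty\lesssim|s-t|^\vartheta$ and $B=D_1b_1+D_2b_2\gtrsim d$. Let $Z_t=A_b^*Z+f$.*

(a) *If $b_i\lesssim d_i$ and $|Z|+\varepsilon^2|f|\lesssim N$ on $[t-\varepsilon^2,t]$, then at time $t$*
$$|Z_i|\lesssim Nd_i/d,\qquad|b_2Z_1-b_1Z_2|\lesssim\varepsilon N .$$

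(b) *Let $|Z|\le N$ on $[t-\tau,t]$, where $\tau\lesssim1$. Suppose that either $\tau\le\varepsilon^2$, or $|b_2Z_1-b_1Z_2|\lesssim\varepsilon N$ on this interval. Then, with $\mathcal A=A_b(t)^*$,*
$$\Big\|Z(t)-e^{\tau\mathcal A}Z(t-\tau)-\int_{t-\tau}^te^{(t-s)\mathcal A}f(s)\,ds\Big\|_\infty\lesssim\tau^\beta N .$$

*Proof.* For (a), multiply $Z_i$ by a cutoff that increases from zero to one on $[t-\varepsilon^2,t]$. By (2.4), the product solves an equation with potential comparable to $\kappa B$ and source $O(N\kappa b_i+N\varepsilon^{-2})=O(N\kappa d_i)$. Apply Lemma 3.2, and then use $d_1d_2=\varepsilon d$.

For (b), put $\delta=(t-s)^\vartheta$ and write $(A_b(s)^*-\mathcal A)Z(s)=(X,-X)$. Then $|X|\lesssim kN\delta$. Under either alternative, also $|X|\lesssim kNB(t)$.

Solve $(\Delta-\kappa B(t))\psi=X$. Lemma 3.2 gives $|\psi|\lesssim N\min(1,\delta/d(t))$, and (2.5) gives $(X,-X)=\mathcal A(\psi/D_1,-\psi/D_2)$. By (3.3) and (3.6),
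$$\|e^{(t-s)\mathcal A}(X,-X)\|_\infty\lesssim N(t-s)^{\beta-1}.$$
Integrate in Duhamel's formula. ∎

**THEOREM 3.5 (Uniform regularity of the front).** *Let Assumptions 2.1 and 2.2 hold. There are $k_0$, $\Lambda$, times $T_1<T_0<T$ and a neighborhood*
$$\mathcal N=\{(u,p)\text{ admissible}:\ \|u-\bar u\|_{L^2(Q)}\le r_0,\ \|p-p_0\|\le r_0\}$$
*such that* (R), *(3.5), (3.7) and (3.8) hold on $[T_1,T]$, uniformly for $k_0\le k<\infty$ and $(u,p)\in\mathcal N$. In case* (U) *we take $T_1=-1$ and $T_0=0$. In case* (E), *$T_1>0$.*

*Proof.* We first observe that (3.7) and the bound
$$\|y(t)-y(t-\tau)\|_\infty\lesssim(\tau+\varepsilon^2)^{0.99}\tag{3.9}$$
together imply
$$\|y(t)-y(t-\tau)\|_\infty\lesssim\tau^{0.66}.\tag{3.10}$$
Only $\tau\le\varepsilon^2$ needs proof. By (3.7), $y$ has oscillation $O(\varepsilon)$ on parabolic cylinders of radius $\varepsilon$, and $ky_1y_2\lesssim1/\varepsilon$. Interior estimates for the heat equation bound the increment by $C\varepsilon(\tau/\varepsilon^2)^{0.99}$. Multiply the power $2/3$ of this bound by the power $1/3$ of (3.9).

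In case (E), $\theta$ solves a heat equation with a bounded source. Hence (3.5) holds near $T$ with $\sigma=0.98$, if $r_0$ is small. The first formula in (3.7) gives (3.9) on a slightly shorter interval, and the claim follows.

In case (U), choose $\Lambda$ so that the nominal limit state satisfies (R) with $\Lambda/2$. We show that (R) on $(-\infty,t_*]$ implies (3.9) there.

Fix $\tau\in(0,1]$. Let $Z(s)$ be the increment of $(-y_1,y_2)$ from $s-\tau$ to $s$, and put $b(s)=(y(s)+y(s-\tau))/2$. Then $Z_t=A_b^*Z+f$, where $f$ is the corresponding increment of $(-u_1,u_2)$. Moreover, $b_1Z_2-b_2Z_1$ is the increment of $y_1y_2$. Put $N(t)=\sup_{s\le t}\|Z(s)\|_\infty$, which vanishes for $t\le0$. We have
$$|b_2Z_1-b_1Z_2|\lesssim\varepsilon\,(N(t)+\varepsilon^2)\quad\text{on }(-\infty,t].$$
If $N(t)\ge\varepsilon$, this follows from $y_1y_2\lesssim\varepsilon^2$. Otherwise $b_i\lesssim d_i$, and Lemma 3.4(a) applies.

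Moving the time difference in $f$ onto the semigroup and using (3.1), we bound the integral in Lemma 3.4(b) by $C\tau\log(2+1/\tau)$. On an interval of length $h\le1$, that lemma therefore gives
$$N(t)\le CN(t-h)+C\tau\log(2+1/\tau)+Ch^\beta(N(t)+\varepsilon^2).$$
Fix $h$ with $Ch^\beta\le1/2$ and iterate at most $T/h+1$ times. This yields (3.9), and hence (3.10).

Now suppose that (R) fails for a sequence $k_n\to\infty$, $(u_n,p_n)\to(\bar u,p_0)$. For large $n$ both inequalities are strict on $(-\infty,0]$. At fixed $n$, parabolic regularity makes the Hölder seminorm and the minimum in (R) continuous functions of the final time. So there is a first time $t_n$ at which one of them reaches its threshold.

Up to $t_n$, the estimates (3.5), (3.7) and (3.10) hold uniformly. Extend the states constantly after $t_n$. Along a subsequence, $t_n\to t_\infty$, and $y_n$ and $\nabla\theta_n$ converge uniformly. By interpolation, $y_n$ also converges in $C^\vartheta_t(L^\infty)$. By (2.1) and (3.7), the limit solves (1.3) up to $t_\infty$, so it is the nominal state. It satisfies (R) with $\Lambda/2$, which contradicts the choice of $t_n$. ∎

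## 4. The Linearized and Adjoint Equations

From now on $(u,p)\in\mathcal N$, $k$ is large, and all times lie in $[T_1,T]$. Let $\mathcal U(t,s)$ be the evolution operator of $Z_t=A(t)^*Z$. Define
$$|||Z|||_t^2=\|Z\|_2^2+\varepsilon\int_\Omega\Big(\frac{Z_1^2}{d_1(t)^2}+\frac{Z_2^2}{d_2(t)^2}\Big).$$
Lemma 3.2 gives $k(\kappa P-\Delta)^{-1}1\lesssim1/d=\varepsilon/(d_1d_2)$. By symmetry and positivity of $(\kappa P-\Delta)^{-1}$,
$$\|(\kappa P-\Delta)^{-1}(kZ_1Z_2')\|_1\lesssim|||Z|||_t\,|||Z'|||_t.\tag{4.1}$$

**LEMMA 4.1 (Evolution operator).** *With $\tau=t-s>0$,*
$$\|\mathcal U(t,s)\|_{L^r\to L^r}\lesssim1\ \ (1\le r\le\infty),\qquad\|\mathcal U(t,s)f\|_\infty\lesssim\tau^{-1/2}\|f\|_2,$$
$$|||\mathcal U(t,s)f|||_t\lesssim\tau^{(\beta-1)/2}\|f\|_2 .$$

*Proof.* Let $Z=\mathcal U(\cdot,s)f$ with bounded $f$. Lemma 3.4 gives
$$\|Z(t)-e^{hA(t)^*}Z(t-h)\|_\infty\lesssim h^\beta\sup_{[t-h-h',\,t]}\|Z\|_\infty\tag{4.2}$$
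whenever $t-h-h'\ge s$. Here $h'=0$ if $h\le\varepsilon^2$, and $h'=\varepsilon^2$ otherwise.

Use (4.2) with $t-h=s$ for $t\le s+\varepsilon^2$, and with $t-h=s+\varepsilon^2$ afterwards. On a short interval of fixed length, the right hand side can be absorbed. Iteration proves the $L^\infty$ bound. Interpolation with the $L^1$ contraction gives all $r$.

Next take $h=\tau/3$. By (3.3),
$$\tau\|Z(t)\|_\infty\lesssim\|f\|_1+\tau^\beta\sup_{s<t'\le t}(t'-s)\|Z(t')\|_\infty .$$
Thus $\|\mathcal U(t,s)\|_{L^1\to L^\infty}\lesssim1/\tau$ for small $\tau$, and then for all $\tau$. Interpolation gives the second bound.

For the third bound, let $\|f\|_2=1$. If $\tau\le3\varepsilon^2$, use $|||Z|||_t^2\lesssim1/\varepsilon\lesssim\tau^{-1/2}$. Otherwise split the weighted integral at $|\theta|=L\varepsilon$.

By Lemma 3.4(a), $|Z_i|/d_i\lesssim\tau^{-1/2}/d$. So the outer part is $O(1/(L\tau))$. By (4.2) and (3.3), $|Z(t)|\le G_{\tau/3}\tilde f+C\tau^{\beta-1/2}$ with $\|\tilde f\|_2\lesssim1$. Jensen's inequality and (3.6) bound the inner part by
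$$\frac1\varepsilon\int_{\{|\theta|\le L\varepsilon\}}|Z(t)|^2\lesssim L\big(\tau^{-1/2}+\tau^{2\beta-1}\big).$$
Take $L=\tau^{-\beta}$. ∎

**LEMMA 4.2 (Variations inside the layer).** *Let $Z=\mathcal U(\cdot,s)f$ with $\|f\|_2\lesssim1$, and let $0<h\le1$. There are fixed $a,N>0$ such that, for $t,t'\ge s+h$,*
$$\|\zeta(t)\|_{C^a}\lesssim h^{-N},\qquad\|\zeta(t)-\zeta(t')\|_\infty\lesssim h^{-N}(|t-t'|+\varepsilon)^a,$$
$$\|D_1Z_1(t)-M\zeta(t)\|_\infty+\|\mu(t)-\nu\,\zeta(t)^2\|_1\lesssim h^{-N}\varepsilon^a .$$

*Proof.* In this proof, constants may contain fixed powers of $1/h$. By Lemma 4.1, $Z$ is bounded after time $s+h/2$. For $\tau\le h/4$ put $Z^\sharp=e^{\tau A(t)^*}Z(t-\tau)$. Then
$$\|Z(t)-Z^\sharp\|_\infty\lesssim\tau^\beta,\qquad\|A(t)^*Z^\sharp\|_\infty+\|\Delta\zeta^\sharp\|_\infty\lesssim1/\tau .$$
Hence $\zeta(t)$ is bounded in $C^{2\beta}$. If $\varepsilon>h/4$, the other claims follow from boundedness and (4.1). So assume $\varepsilon\le h/4$ and take $\tau=\varepsilon$.

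Let $\tilde\zeta$ be the spatial mollification of $\zeta(t)$ at scale $\varepsilon$. By (2.4) and (3.8),
$$(\kappa P-\Delta)(D_1Z_1^\sharp-\tilde M\tilde\zeta)=O(\kappa d\,\varepsilon^a).$$
Lemma 3.2 gives $D_1Z_1=M\zeta+O(\varepsilon^a)$, and so $D_2Z_2=(1-M)\zeta+O(\varepsilon^a)$. Lemma 3.4(a) also gives $|Z_1Z_2|\lesssim\varepsilon/d$. With the second line of (3.8), we get
$$|(\kappa P-\Delta)(\mu-\tilde\nu\tilde\zeta^2)|\lesssim\kappa\min(\varepsilon^a,\varepsilon/d)\le\kappa\,\varepsilon^{a/2}(\varepsilon/d)^{1/2}.$$
Thus $|\mu-\tilde\nu\tilde\zeta^2|\lesssim\varepsilon^{(a+1)/2}d^{-3/2}$, whose integral is $O(\varepsilon^{a/2})$. Also $\|\nu\|_1\lesssim1$ and $\|\nu-\tilde\nu\|_1\lesssim\varepsilon^\sigma$. The estimate for $\mu$ follows.

Finally, $Z_1+Z_2=c(\theta)\zeta+O(\varepsilon^a)$ in $L^1(\Omega)$, and $\|c(\theta(t))-c(\theta(t'))\|_1\lesssim|t-t'|^\vartheta$. Integrate $\partial_t(Z_1+Z_2)=\Delta\zeta$ between $t'$ and $t$. Test the result with the mollification of $\zeta(t)-\zeta(t')$ at scale $|t-t'|^{1/4}$. This gives
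$$\int_\Omega c(\theta(t))\,|\zeta(t)-\zeta(t')|^2\lesssim(|t-t'|+\varepsilon)^a .$$
Interpolate with the spatial Hölder bound. ∎

**LEMMA 4.3 (Adjoint equation).** *With $\tau=T-t>0$ and $a$ sufficiently small,*
$$|\varphi_t|+|\Delta\varphi|+kd\,|\varphi_2-\varphi_1|\lesssim\tau^{-1},\qquad\|\varphi_t(t)\|_{C^a}\lesssim\tau^{-1-a/2},\tag{4.3}$$
$$\|\varphi_t(t)\|_\infty\lesssim k+(k/\tau)^{1/2}.\tag{4.4}$$

*Proof.* In the variables $(\sqrt k\,x,kt)$, the coefficients have bounded Hölder norms and the terminal data have bounded Lipschitz norms. Since $\varphi$ is bounded, standard parabolic estimates give (4.4).

By (2.5), (3.7) and Lemma 3.2, every $\chi$ in the domain of $A(s)$ satisfies
$$kd(s)\,|\chi_2-\chi_1|+|\Delta\chi|\lesssim\|A(s)\chi\|_\infty.\tag{4.5}$$
Fix $t<s<T$ and put $\delta=(s-t)^\vartheta$, $N=\|\varphi_t(s)\|_\infty$ and $\rho=(\varphi_2-\varphi_1)(s)$. Let $f=(A(s)-A(t))\varphi(s)$, so that $|f|\lesssim N\delta/d(s)$. Define $\psi$ and $r$ by
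$$(\Delta-\kappa P(t))\psi=\kappa(P(s)-P(t))\rho,\qquad r=f-A(t)(\psi,0).$$
Lemma 3.2 gives $k|\psi|\lesssim N\delta/(d(s)d(t))$. Direct computation shows that $r_1/D_1=r_2/D_2$ and
$$r_2=-k\rho\,(y_1(s)-y_1(t))-ky_1(t)\psi=ky_1(t)(\rho-\psi)-ky_1(s)\rho .$$
The first expression is $O(N\delta/d(s))$. The second is $O(N)$, by Lemma 3.2 and
$$(\Delta-\kappa P(t))(\rho-\psi)=(\Delta-\kappa P(s))\rho=O(N).$$
Consequently
$$|r|\lesssim N\min(1,\delta/d(s)),\qquad\|\psi\|_\infty\lesssim N\delta\varepsilon,\qquad\|A(t)(\psi,0)\|_\infty\lesssim N\delta/\varepsilon .$$
By (3.1), (3.3) and (3.6),
$$\|A(t)e^{(s-t)A(t)}f\|_\infty\lesssim N(s-t)^{\beta-1}+N\min\Big(\frac{\delta\varepsilon}{(s-t)^2},\frac\delta{\varepsilon(s-t)}\Big)\lesssim N(s-t)^{\beta-1}.$$

For $0<\eta\le1/2$ put $\chi=A(t)e^{\eta\tau A(t)}\varphi(t+\eta\tau)$. Duhamel's formula yields
$$\|\varphi_t(t)+\chi\|_\infty\lesssim\eta^\beta\sup_{[t,t+\eta\tau]}\|\varphi_t\|_\infty .$$
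We have $\|\chi\|_\infty\lesssim(\eta\tau)^{-1}$. By (4.5), $\|\Delta\chi\|_\infty\lesssim(\eta\tau)^{-2}$, and so $\|\nabla\chi\|_\infty\lesssim(\eta\tau)^{-3/2}$.

The quantity $\sup_t(T-t)\|\varphi_t(t)\|_\infty$ is finite by (4.4). Absorption with a small fixed $\eta$ bounds it uniformly. With (4.5), this proves the first part of (4.3). For every $\eta\le1/2$ we now have
$$\tau\,|\varphi_t(x,t)-\varphi_t(x',t)|\lesssim\eta^\beta+\eta^{-3/2}|x-x'|/\sqrt\tau .$$
Optimizing in $\eta$ proves the second part. ∎

## 5. Convergence of Second Derivatives

We say that a bounded sequence of controls, parameters or directions converges *weakly* if its control components converge weakly in $L^2(Q)$ and its other components converge uniformly. In this topology, $\mathcal N$ and the closed unit ball of directions are compact and metrizable.

**THEOREM 5.1 (The fast reaction limit holds in $C^2$).** *Let Assumptions 2.1 and 2.2 hold. Then $F_\infty$ is twice continuously differentiable relative to the convex set $\mathcal N$, with controls measured in $L^2(Q)$, and*
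$$\sup_{\mathcal N}\big(|F_k-F_\infty|+\|F_k'-F_\infty'\|+\|F_k''-F_\infty''\|\big)\to0\qquad(k\to\infty).$$
*The functions $F_\infty(u,p)$, $F_\infty'(u,p)e$ and $F_\infty''(u,p)[e,e]$ are jointly weakly continuous on bounded sets.*

*The gradient $\varphi=\nabla_uF_\infty$ solves $c(\theta)\varphi_t+\Delta\varphi=0$. Its terminal value is $-\alpha_1(y_1(T)-y_{1T})$ on $\{\theta(T)<0\}$ and $\alpha_2(y_2(T)-y_{2T})$ on $\{\theta(T)>0\}$.*

*For $v\in L^\infty(Q)$, the Hessian with respect to the control is given by (1.4), where*
$$\partial_t(c(\theta)\zeta)=\Delta\zeta+v,\qquad\zeta(0)=0.$$
*The last integral in (1.4) converges as an improper integral at $T$. It is omitted in case* (E).

*Proof.* Let $k_n\to\infty$, and let $(u_n,p_n)\to(u,p)$ in $\mathcal N$ and $e_n\to e=(v,\pi)$ weakly. We show that $F_{k_n}$, $F_{k_n}'e_n$ and $F_{k_n}''[e_n,e_n]$ converge to limits depending only on $(u,p,e)$.

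This suffices for the first part of the theorem. On a compact metric space, convergence along all such sequences implies uniform convergence to a continuous limit. Taylor's formula along segments of $\mathcal N$ then identifies the limits as the derivatives of $F_\infty$.

*Step 1: states and fronts.* By Theorem 3.5 and uniqueness for (1.3), $y_n$ and $\nabla\theta_n$ converge uniformly on $\overline\Omega\times[T_1,T]$. The limit state satisfies (3.5).

We need two properties of $\nu$. For times $t,t'$, put $\tau=|t-t'|$ and $\mathbf n=(\nabla\theta/g^2)(t')$. For $s\in\{t,t'\}$, put $S_s=\Phi_\theta(\theta(s),\tilde\ell(t'))$. The chain rule, (3.5) and the area bound for strips give
$$\|\nu(s)-\mathbf n\cdot\nabla S_s\|_1\lesssim(\sqrt\tau+\varepsilon)^\sigma,\qquad\|\nabla S_s\|_1\lesssim1,\qquad\|S_t-S_{t'}\|_1\lesssim\tau^\vartheta .$$
Along our sequence, $S_t\to-\mathbf 1_{\{\theta(t)<0\}}$ in $L^1$. Taking $t=t'$ shows that
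$$\nu_n(t)\rightharpoonup|\nabla\theta|^{-1}\mathcal H^1|_{\Gamma(t)}\quad\text{as measures}.\tag{5.1}$$
For $a\le\sigma$, mollifying $f\mathbf n$ at scale $\tau^\vartheta$ and integrating by parts gives
$$\Big|\int_\Omega f\,(\nu(t)-\nu(t'))\Big|\lesssim(\sqrt\tau+\varepsilon)^\sigma\|f\|_\infty+\tau^{\vartheta a}\|f\|_{C^a}.\tag{5.2}$$

*Step 2: first variations.* The functions $Z_n(T_1)$ are bounded in $L^2$. In case (E), this holds because $|Z_1|+|Z_2|$ is a subsolution of the heat equation with source $|v|$.

In case (U), let $\dot\theta_0$ be the last component of $\pi$. For $t<0$, $Z$ is stationary, with $\zeta=\dot\theta_0$ and source $(0,-\Delta\dot\theta_0)$. It is bounded by (2.4) and the maximum principle. We include this source in $v$.

Lemma 4.1 and (4.1) now give $|||Z_n(t)|||_t+\|\mu_n(t)\|_1\lesssim1$ at any fixed distance from $T_1$. In particular,
$$\int_{\{\theta_n\ge0\}}Z_{1,n}^2+\int_{\{\theta_n\le0\}}Z_{2,n}^2\lesssim\varepsilon_n .$$
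So every weak limit satisfies $Z_1+Z_2=c(\theta)\zeta$ and $\partial_t(c(\theta)\zeta)=\Delta\zeta+v$. Its initial value is determined by $\pi$. By uniqueness, $(Z_{1,n}+Z_{2,n})(t)$ converges weakly for each $t$.

Fix $t\ge T_0$ and a small $h>0$. Let $Z_n^h$ be the solution whose source is switched off at time $t-2h$, and let $\zeta_n^h,\mu_n^h$ be the associated functions. By Lemma 4.1, the Cauchy–Schwarz inequality in time and (4.1),
$$|||Z_n(s)-Z_n^h(s)|||_s+\|\mu_n(s)-\mu_n^h(s)\|_1\lesssim h^{\beta/2},\qquad t-h\le s\le t.\tag{5.3}$$
By Lemma 4.2 and the same uniqueness argument, $\zeta_n^h(t)$ converges uniformly and $Z_n^h(t)$ converges in $L^2$. By (5.1), $\mu_n^h(t)$ converges weakly as a measure.

Letting $h\to0$ shows that $Z_n(t)$ converges in $L^2$ and that $\mu_n(t)$ converges weakly to a measure $\mu(t)$. Both limits depend only on $(u,p,e)$. This settles $F_{k_n}$, $F_{k_n}'e_n$ and the term $H_T$ in (2.6).

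If $v_n=v$ is bounded, then $\|Z_n(t)-Z_n^h(t)\|_\infty\lesssim h$. In that case $\zeta(t)$ is continuous and
$$\mu(t)=\zeta^2|\nabla\theta|^{-1}\mathcal H^1|_{\Gamma(t)}.\tag{5.4}$$

*Step 3: adjoint states.* By (4.3), $\varphi_{1,n}$ and $\varphi_{2,n}$ are precompact for locally uniform convergence on $\overline\Omega\times[T_1,T)$, and their difference tends to zero. Since $\varphi_{2,n}=\nabla_uF_{k_n}$, Step 2 identifies their common limit $\varphi$ for $t\ge T_0$. Thus $q_n\to q=(1/D_1-1/D_2)\varphi$ on $[T_0,T)$. The terminal values $q_n(T)$ converge uniformly to a function $q_T$.

On a compact subset of $\{\theta<0\}$, including points with $t=T$, (3.7) and (4.3) give
$$ky_2|\varphi_2-\varphi_1|\lesssim\varepsilon^2\min\big(k,(T-t)^{-1}\big).$$
The time integral of the right hand side tends to zero. So there $\varphi$ solves the backward heat equation with coefficient $D_1$ and attains the terminal value of $\varphi_1$. The set $\{\theta>0\}$ is treated in the same way.

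In case (E), $\rho=\varphi_2-\varphi_1$ solves $-\rho_t-D_1\Delta\rho+k(y_1+y_2)\rho=0$. Its potential is at least $c_0\varepsilon^{-2}$ on $[T_0,T]$. Hence $|\rho|\lesssim e^{-c_0/\varepsilon^2}$ on $[0,T_0]$, whatever the earlier geometry of the front. Therefore $H_0\to0$, and the equation for $\varphi$ holds throughout $Q$. In case (U), $H_0\to-\int q(0)\,d\mu(0)$.

*Step 4: the integral in (2.6).* Fix $\tau_0>0$. On $[T_0,T-\tau_0]$, the derivatives $\partial_tq_n$ are bounded in $L^\infty(C^a)$ and converge weakly-$*$ to $q_t$. For each $t$, the bounded measures $\mu_n(t)$ converge in the norm of $(C^a)^*$, because $C^a$ embeds compactly into $C$. Dominated convergence, followed by spatial mollification of $\mu$, gives
$$\int_{T_0}^{T-\tau_0}\!\!\int\mu_n\,\partial_tq_n\to\int_{T_0}^{T-\tau_0}\!\!\int q_t\,d\mu(t)\,dt.\tag{5.5}$$

Near $T$, the bound $|q_t|\lesssim(T-t)^{-1}$ is not integrable, and we need a cancellation. We claim that, uniformly in $n$,
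$$\Big|\int_\Omega\partial_tq_n(t)\,(\mu_n(t)-\mu_n(T))\Big|\lesssim\tau^{a-1},\qquad\tau=T-t.\tag{5.6}$$
For $\tau\le\varepsilon^6$, (4.4) bounds the left hand side by $C\tau^{-3/4}$.

For small $\tau\ge\varepsilon^6$, use (5.3) at the final time $T$ with some $h\ge\tau$. Then apply Lemma 4.2, and (5.2) with $f=\partial_tq_n(t)\,\zeta_n^h(T)^2$. By (4.3), the left hand side of (5.6) is at most
$$C\tau^{-1}\Big[h^{\beta/2}+h^{-N}\big((\tau+\varepsilon)^a+\tau^{(\vartheta-1/2)a}\big)\Big]$$
for some fixed $N$. Since $\varepsilon\le\tau^{1/6}$, choosing $h$ as a sufficiently small power of $\tau$ proves (5.6).

Integrating $\partial_tq_n$ against the fixed function $\mu_n(T)$, we conclude that
$$\int_{T-\tau_0}^T\!\int\mu_n\,\partial_tq_n=\int\mu_n(T)\big(q_n(T)-q_n(T-\tau_0)\big)+O(\tau_0^a).\tag{5.7}$$
The first term on the right converges as $n\to\infty$. Letting $n\to\infty$ and then $\tau_0\to0$ in (5.5) and (5.7) proves the convergence of $F_{k_n}''[e_n,e_n]$.

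*Step 5: the terminal coefficient.* Let $x_0\in\Gamma(T)$. The terminal values of $\varphi$ on the two sides of $x_0$ are $\lambda_1=\alpha_1y_{1T}(x_0)$ and $\lambda_2=-\alpha_2y_{2T}(x_0)$.

Rescale $\varphi$ parabolically around $(x_0,T)$. Since $\vartheta>1/2$, the rescaled fronts converge to a stationary line. By (4.3), subsequences of the rescaled functions converge locally uniformly before the terminal time. Each limit is a bounded solution of $c\varphi_t+\Delta\varphi=0$ with $c$ constant on each half-plane. Local estimates for the heat equation show that it attains the terminal values $\lambda_1,\lambda_2$ off the line.

Since $c$ is now independent of time, this problem has a unique bounded weak solution. On side $i$ it equals
$$\lambda_*+(\lambda_i-\lambda_*)\operatorname{erf}\Big(\frac\xi{2\sqrt{D_i\tau}}\Big),\qquad\lambda_*=\frac{D_1^{-1/2}\lambda_1+D_2^{-1/2}\lambda_2}{D_1^{-1/2}+D_2^{-1/2}},$$
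where $\xi$ is the distance to the line and $\tau$ is the remaining time. Thus $\varphi(x_0,T-\tau_0)\to\lambda_*$, and
$$q_T(x_0)-q(x_0,T-\tau_0)\to\frac{\lambda_1}{D_1}-\frac{\lambda_2}{D_2}-\Big(\frac1{D_1}-\frac1{D_2}\Big)\lambda_*=\frac{\lambda_1-\lambda_2}{\sqrt{D_1D_2}}.$$
For $\pi=0$ the limit of $H_0$ is zero. Dominated convergence in (5.7), together with (2.6), (5.4) and (5.5), gives (1.4) and the convergence of its improper integral. ∎

## 6. Uniform Lipschitz Continuity and Differentiability of Solutions

Let $g_k(u,p)=\nabla_uJ_k(u,p)$. A control $u\in U_{\rm ad}$ is *critical* if $(g_k(u,p),u'-u)\ge0$ for all $u'\in U_{\rm ad}$. Equivalently,
$$u=\operatorname{Proj}_{[u_a,u_b]}s_k(u,p),\qquad s_k=-\nabla_uF_k/\gamma.\tag{6.1}$$
At a critical control, $(g_k,u'-u)=\int_Q|g_k|\,|u'-u|$. Its *critical cone* consists of those $v\in L^2(Q)$ that vanish where $g_k\neq0$, are nonnegative where $u=u_a$, and are nonpositive where $u=u_b$.

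Put $\bar g=g_\infty(\bar u,p_0)$, and let $\mathcal H$ be the Hessian (1.4) at $(\bar u,p_0)$, extended by continuity to $L^2(Q)$. The second order condition is
$$\mathcal H[v,v]>0\quad\text{for all }v\ne0\text{ that vanish where }\bar g\ne0.\tag{SSC}$$

**THEOREM 6.1 (Sensitivity analysis uniform in $k$).** *Let Assumptions 2.1 and 2.2 hold. Suppose that $\bar u$ is critical for $J_\infty(\cdot,p_0)$ and satisfies* (SSC). *Then there are $k_0,r,r',L>0$ such that the following hold for all $k\in[k_0,\infty]$ and all admissible $p,p'$ at distance less than $r'$ from $p_0$.*

(a) *The set $\{u\in U_{\rm ad}:\|u-\bar u\|_{L^2(Q)}\le r\}$ contains exactly one critical control $u_k(p)$. It is the unique minimizer of $J_k(\cdot,p)$ on this set. Moreover,*
$$\|u_k(p)-u_k(p')\|_{L^2(Q)}\le L\|p-p'\|,\qquad u_k(p)\to u_\infty(p)\text{ in }L^2(Q)\quad(k\to\infty).$$

(b) *The map $u_k$ is differentiable at $p$ in every admissible direction $\pi$. The derivative $Du_k(p;\pi)$ is the unique solution of*
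$$\text{Minimize }\tfrac12\partial_{uu}J_k[v,v]+\partial_{up}J_k[v,\pi]\text{ over the critical cone at }u_k(p).\tag{DQP}$$

(c) *Suppose in addition that strict complementarity holds, that is, $\bar g\ne0$ a.e. where $\bar u\in\{u_a,u_b\}$. Then $Du_\infty(p_0;\cdot)$ is given by a bounded linear operator $\mathcal S$. For every $\eta>0$,*
$$\|u_k(p)-u_k(p')-\mathcal S(p-p')\|_{L^2(Q)}\le\eta\,\|p-p'\|\tag{6.2}$$
*for all $k\ge k(\eta)$ and all $p,p'$ in a neighborhood of $p_0$ that is independent of $k$. In particular, $Du_k(p_0;\pi)\to\mathcal S\pi$, uniformly for admissible $\|\pi\|\le1$.*

*Proof.* We combine Theorem 5.1 with the usual compactness arguments for Legendre forms [4]. In all sequences below, $k_n=\infty$ is allowed.

Suppose that $(k_n,u_n,p_n)\to(\infty,\bar u,p_0)$ strongly and $\|v_n\|=1$. We claim that
$$\int_Q|g_{k_n}(u_n,p_n)|\,|v_n|\to0\quad\Longrightarrow\quad\liminf\mathcal H[v_n,v_n]>0.\tag{6.3}$$
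Indeed, any weak limit $v$ vanishes where $\bar g\ne0$. Along the corresponding subsequence, $\mathcal H[v_n,v_n]\to\gamma(1-\|v\|^2)+\mathcal H[v,v]$, which is positive by (SSC).

First, $\bar u$ is a strict local minimizer. Otherwise there are admissible controls $\bar u+t_nv_n$ of no greater cost, with $t_n\downarrow0$ and $\|v_n\|=1$. Then
$$\int_Q|\bar g|\,|v_n|+\tfrac12t_n\big(\mathcal H[v_n,v_n]+o(1)\big)\le0,$$
which contradicts (6.3).

Next, the Lipschitz estimate holds between any two critical points with the same $k$ near $(\infty,\bar u,p_0)$. Otherwise there are critical pairs $(u_n,p_n)$ and $(u_n',p_n')$ converging to $(\bar u,p_0)$, with $k_n\to\infty$, $t_n=\|u_n-u_n'\|>0$ and $\|p_n-p_n'\|=o(t_n)$. Put $v_n=(u_n-u_n')/t_n$. Adding the two variational inequalities gives
$$\int_Q|g_{k_n}(u_n,p_n)|\,|v_n|+t_n\big(\mathcal H[v_n,v_n]+o(1)\big)\le0.$$
This again contradicts (6.3). The case $p=p'$ gives local uniqueness.

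Choose $r$ so small that both conclusions hold on the closed ball in (a). Minimizers of $J_k(\cdot,p)$ on this ball exist by weak lower semicontinuity. As $(k,p)\to(\infty,p_0)$, Theorem 5.1 shows that they converge weakly to $\bar u$, and that their values of $J_k$ and $F_k$ converge. Hence their norms converge, and the convergence is strong.

For suitable $k_0$ and $r'$, these minimizers therefore lie at distance less than $r$ from $\bar u$, and so they are critical. The same argument at fixed $p$ gives $u_k(p)\to u_\infty(p)$. This proves (a).

After adjusting $k_0$ and $r'$, (6.3) shows that $\partial_{uu}J_k(u_k(p),p)$ is coercive on the functions that vanish where $g_k\ne0$. So (DQP) has a unique solution, characterized by its first order condition.

The derivative $s_k'$ is compact into $L^2(Q)$. For finite $k$ this follows from parabolic regularity. For $k=\infty$ it follows by polarization from the weak continuity in Theorem 5.1.

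The difference quotients of $u_k$ in the direction $\pi$ are bounded by (a). Along a subsequence with weak limit $v$, the difference quotients of $s_k$ converge strongly to $s_k'(v,\pi)$. The projection in (6.1) is Lipschitz and directionally differentiable in $L^2$, and its derivative is the projection onto the critical cone. Hence the quotients of $u_k$ converge strongly, and $v$ is the projection of $s_k'(v,\pi)$ onto that cone. This is the first order condition of (DQP), which proves (b).

For (c), let $I=\{u_a<\bar u<u_b\}$, and let $s_u,s_p$ be the partial derivatives of $s_\infty$ at $(\bar u,p_0)$. By (SSC) and the Fredholm alternative, we can define
$$\mathcal S=(1-\mathbf 1_Is_u)^{-1}\mathbf 1_Is_p .$$
Let $k_n\to\infty$, and let $p_n\ne p_n'$ both converge to $p_0$. Divide $u_{k_n}(p_n)-u_{k_n}(p_n')$ and $p_n-p_n'$ by $\|p_n-p_n'\|$, and call the results $v_n$ and $\pi_n$. By (6.1), part (a) and Theorem 5.1,
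$$v_n=\chi_n(s_uv_n+s_p\pi_n)+o(1),\qquad0\le\chi_n\le1,$$
where $\chi_n$ is a pointwise difference quotient of the projection.

Strict complementarity gives $\chi_n\to\mathbf 1_I$ in measure. The sequence in parentheses is precompact in $L^2(Q)$, so $\chi_n$ may be replaced by $\mathbf 1_I$. Thus $v_n-\mathcal S\pi_n\to0$, which is (6.2). ∎

**REMARK 6.2 (The hypotheses).** In case (E) with zero targets, which describes neutralization, (1.4) shows that (SSC) holds automatically. For positive targets, the integral over $\Gamma(T)$ lowers the Hessian, so it cannot be left out when checking (SSC).

In case (U), suppose that $\nabla\theta_0\neq0$ on $\{\theta_0=0\}$. Then Assumption 2.2 holds for every admissible control if $T$ is small. Indeed, (3.5) and (3.10) then improve (R) directly, without reference to a nominal solution.

Some condition on the front is necessary for Theorem 5.1. For spatially constant data with $\theta(T)\equiv0$, the function $F_\infty$ has a kink whenever $\alpha_1y_{1T}+\alpha_2y_{2T}\ne0$.

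## 7. Conclusion

Near a regular reaction front, in the settings (E) and (U), the reduced objective converges in $C^2$ as the reaction rate tends to infinity. One second order condition on the free boundary problem then gives local optimality, Lipschitz stability and directional differentiability for all large rates, with common constants. Under strict complementarity, (6.2) shows that the sensitivities of the free boundary problem provide first order updates for fast reactions. They are determined by (1.3) and (DQP), so computing them does not require resolving the reaction layer.

We have kept the diffusion coefficients fixed and worked on a rectangle. For unequal diffusion coefficients, the proof covers neither topological changes of the front nor initial states other than the steady ones in (U).
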